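# Sharp Bias Bounds for Dimension Selection with Maximal Skewness and Kurtosis

Claude

*Autonomous unpublished manuscript*

The dimension selector of Koch and Naito (2007) depends on the mean $E[T_k(p)]$ of the maximum of a gaussian field of degree $k$ on the unit sphere in $\mathbb R^p$. Their upper and lower bounds for this mean move apart as $p$ grows. We prove closed-form bounds that hold for every $k\ge3$ and every $p\ge2$ and differ by an explicit amount of order $(p\log k)^{-1/2}$. For fixed $k$, we also show that exponentiating the tube formula gives the mean with error $O\{(\log p)^{k/2}p^{-(k-1)/2}\}$. This yields a polynomial rate in the Gumbel limit for the ground state of the pure spherical spin glass, with the maximum taken in absolute value.

## 1 Introduction

This article evaluates the bias that arises when skewness or kurtosis is maximized over all projections of gaussian data. The evaluation is valid in every dimension, and its absolute error decreases as the dimension increases.

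The problem comes from Koch and Naito (2007). They reduce the data to $p$ principal components, find the most skewed or most kurtotic direction, and choose $p$ by comparing bias-adjusted maxima. The adjustment is the mean of a limiting variable $T_k(p)$. Their main theorem bounds this mean by integrating the tail inequalities of Kuriki and Takemura (2001). They report that the lower bound vanishes rapidly with $p$, while the upper bound contains the mean of a chi variable of size $p^{k/2}$. For kurtosis at $p=50$, their tabulated upper bound is $419.16$. Theorem 1 below places the mean between $10.69$ and $12.62$.

The same field is the Hamiltonian of the pure spherical spin glass. For fixed $k$ and $p\to\infty$, Auffinger, Ben Arous, and Černý (2013) identified the leading order of its maximum. Subag and Zeitouni (2017), building on Subag (2017), found the logarithmic correction and a Gumbel limit, without a rate. At finite $p$, Azaïs, Dalmao, and De Castro (2026a, 2026b) give upper tail bounds, with matching lower bounds at high levels. To our knowledge, earlier work neither locates the mean to the scale of the fluctuations at finite $p$ nor quantifies the Gumbel approximation. We do both.

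Throughout, $\mathbb S^j$ is the unit sphere in $\mathbb R^{j+1}$, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and
$$n=p-1,\qquad \kappa=k-1,\qquad \gamma=\sqrt{k/\kappa},\qquad u_\infty=2\sqrt n/\gamma .$$

Section 2 states the results and their use in dimension selection. Section 3 compares them with earlier approaches and credits the ideas we use, and section 4 concludes. Appendix A contains the proofs and appendix B a short table.

## 2 Evaluation of the Bias

**2.1 Null Structure.** Let $X$ be the centered gaussian homogeneous polynomial of degree $k$ on $\mathbb R^p$ with $E[X(\alpha)X(\alpha')]=(\alpha^T\alpha')^k$, and put
$$T_k(p)=\max_{\alpha\in\mathbb S^{p-1}}|X(\alpha)| .$$
Let $\hat\beta_3$ and $\hat\beta_4$ be the largest absolute skewness and excess kurtosis among projections of $N$ gaussian observations in $\mathbb R^p$. Then $\sqrt{N/k!}\,\hat\beta_k$ converges in distribution to $T_k(p)$ as $N\to\infty$ (Machado, 1983; Kuriki & Takemura, 2001). For odd $k$, the absolute value can be omitted.

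**2.2 Theoretical Results.** Let $\zeta_k$ be the unique root in $(k-1,\infty)$ of
$$k\zeta\log\zeta=(\zeta-1)(\zeta+k-1),$$
and define
$$a_k=\frac{\zeta_k+k-1}{\sqrt{k\zeta_k}},\qquad c_k=\frac{\zeta_k-1}{\sqrt{k\zeta_k}},\qquad m_k(p)=a_k\sqrt n-\frac{\log(c_k\sqrt n)}{c_k\sqrt n}.$$
For skewness and kurtosis,
$$(\zeta_3,a_3,c_3)\approx(2.81695,\,1.65700,\,0.62502),\qquad(\zeta_4,a_4,c_4)\approx(5.11566,\,1.79409,\,0.90983).$$
The defining equation gives $c_k^2=\log\zeta_k-1+1/\zeta_k$. Hence $c_k\ge c_3>0.62$ and $c_k^2>\log(k-1)-1$. Our main result is the following.

**Theorem 1.** *For all integers $k\ge3$ and $p\ge2$,*
$$m_k(p)-\frac{10}{c_k\sqrt{p-1}}\;\le\;E[T_k(p)]\;\le\;m_k(p)+\frac{2.2}{c_k\sqrt{p-1}}. \tag{2.1}$$

The width of this interval tends to zero whenever $p$ or $k$ tends to infinity, with no relation required between them.

**2.3 Practical Calculations.** A more precise value comes from the tube sum of Kuriki and Takemura (2001),
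$$Q(u)=k^{n/2}\sum_{0\le j\le n/2}\binom{n/2}{j}\Big(-\frac{\kappa}{k}\Big)^jP(\chi^2_{p-2j}>u^2),$$
whose weights also underlie the bounds of Koch and Naito. This sum is normally used to approximate small tail probabilities. The next theorem shows that $e^{-Q}$ approximates the whole distribution function.

**Theorem 2.** *Fix $k\ge3$, and put $\eta_p=(\log p)^{k/2}p^{-(k-1)/2}$. As $p\to\infty$,*
$$\int_0^\infty\Big|P(T_k(p)\le u)-e^{-Q(u)}1\{u>u_\infty\}\Big|\,du=O(\eta_p), \tag{2.2}$$
*and therefore*
$$E[T_k(p)]=u_\infty+\int_{u_\infty}^\infty\{1-e^{-Q(u)}\}\,du+O(\eta_p).$$
*Put $d_k=-\frac12\log\{\pi(1-\kappa/\zeta_k)\}$. The $L^1$ distance between the distribution function of $c_k\sqrt n\,\{T_k(p)-m_k(p)\}-d_k$ and $\exp(-e^{-t})$ is $O(\sqrt p\,\eta_p+p^{-1}\log^2p)$. In particular, with Euler's constant $\gamma_{\rm E}$,*
$$E[T_k(p)]=m_k(p)+\frac{\gamma_{\rm E}+d_k}{c_k\sqrt{p-1}}+O\Big(\eta_p+\frac{\log^2p}{p^{3/2}}\Big). \tag{2.3}$$

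The constant $\gamma_{\rm E}+d_k$ is about $0.624$ for $k=3$ and $0.446$ for $k=4$, and it is positive for every $k$. Thus equation 2.1 gives the exact order in $p$ of $E[T_k(p)]-m_k(p)$.

**2.4 The Criterion in Practice.** Write $\hat\beta_k(p)$ for the statistic computed from the first $p$ sphered principal components. Let $p^\circ$ maximize the ideal index $\sqrt{N/k!}\,\hat\beta_k(p)-E[T_k(p)]$, and let $\hat p$ maximize the same index with $m_k(p)$ in place of the mean. By theorem 1, the ideal index at $\hat p$ falls short of its maximum by at most
$$\frac{10}{c_k\sqrt{p^\circ-1}}+\frac{2.2}{c_k\sqrt{\hat p-1}}.$$

## 3 Kac-Rice-Based Approaches

Fyodorov (2004) and Auffinger et al. (2013) reduce expected counts of critical points to random determinants. The constant $a_k$ is the ground-state energy found in the latter article, and the coefficient of the logarithm in $m_k(p)$ is that of Subag and Zeitouni (2017), who treat the one-sided maximum. The new content here is the explicit two-sided error bound, uniform in $k$ and $p$, and the rates in theorem 2.

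The closest nonasymptotic work is Azaïs et al. (2026b). Like them, we start from the formula of Azaïs and Wschebor (2009) for the density of the maximum and estimate the chance that a critical point is exceeded elsewhere. For $p\ge6$, their explicit lower tail bound requires $u\ge1.5u_\infty$. This is about $2.45\sqrt n$ for $k=3$ and $2.60\sqrt n$ for $k=4$, far above the mean when $p$ is large. Dartois and McKenna (2026) give nonasymptotic upper bounds for related tensor ensembles. Huang and Sellke (2023) use conditioning on a critical point to obtain asymptotic lower bounds.

Our estimate adapts the record method of Rychlik (1990) and Mercadier (2006; see also Azaïs & Pham, 2013). We sweep a hemisphere from the pole and from the equator, meeting at a suitable latitude. This recovers the two-point exponent of Subag (2017) without products of correlated determinants. Lemma 3 is a form of Subag's lemma 7, for which we give a short proof without numerical computation.

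We then pass from the density at one level to the mean by a tangent line in Ehrhard's inequality, as in Paouris and Valettas (2018). The proof of theorem 2 compares the conditioned and unconditioned fields, in the spirit of the couplings in Barbour, Holst, and Janson (1992).

## 4 Conclusion

The limiting bias of maximal skewness and kurtosis is given by the elementary expression $m_k(p)$, up to an explicit error that vanishes as $p$ grows. The constants $10$ and $2.2$ are not optimized. For very small $p$, our lower bound can be negative and the bounds of Koch and Naito can be tighter. Like their theorem, our results concern the variable obtained in the limit $N\to\infty$ and do not address the effect of a finite sample size.

## Appendix A: Proof of Theoretical Results

Write $T=T_k(p)$ and $F(u)=P(T\le u)$. A GOE matrix is a symmetric centered gaussian matrix with independent entries of variance 2 on the diagonal and 1 above it. Put $\det_+A=\det A$ if $A$ is positive definite, and $\det_+A=0$ otherwise. For a $j\times j$ GOE matrix $G_j$, define
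$$D_j(x)=E\det{}_+(x-G_j),\qquad H_j(x)=E\det(x-G_j),\qquad D_0=H_0=1 .$$
Then $H_j$ is the monic Hermite polynomial, with $H_j'=jH_{j-1}$ and $H_j=xH_{j-1}-H_{j-1}'$.

We use the following standard facts.

- **Kac-Rice formula** (Azaïs & Wschebor, 2009, chapter 6). Let $\xi$ be a smooth gaussian field with as many components as parameters, nondegenerate at each point. Its zeros are almost surely nondegenerate. The expected sum of a weight $w\ge0$ over the zeros is $\int E[w\,|\det\xi'(t)|\mid\xi(t)=0]\,p_{\xi(t)}(0)\,dt$. Our fields depend on finitely many gaussian coefficients, so $w$ may be any Borel function of the point and the coefficients.
- **Ehrhard (1983).** Since $T$ is a convex function of a gaussian vector, $\Phi^{-1}\circ F$ is concave on $(0,\infty)$.
- **Prékopa (1973).** Marginals of log-concave functions are log-concave. Since $\det_+$ is log-concave, so is each $D_j$.
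- **Davidson and Szarek (2001).** For $t\ge0$, $P(\lambda_{\max}(G_n)\ge2\sqrt n+t)\le e^{-t^2/4}$.

For a level $u>u_\infty$, define $x$, $\psi>0$, $b$, $\ell$, $\sigma$, and $\mu$ by
$$x=\gamma u=2\sqrt n\cosh\psi,\qquad b=e^{-2\psi},\qquad \ell=\sqrt{nb},\qquad\sigma=\tfrac12\log\kappa,$$
$$(n-\mu)\sigma=\frac{u^2}2-\frac{x^2}4=\frac{\kappa-1}{4\kappa}u^2=n\cosh^2\psi\,\tanh\sigma. \tag{A.1}$$
Thus $x=\ell+n/\ell$, and $b$ decreases with $u$. Put
$$L(u)=\tfrac12\{u^2-n-nb-n\log(\kappa/b)\},\qquad y(u)=L'(u)=u-\gamma\ell .$$
With $\zeta=\kappa/b$, substitution gives
$$u=\frac{\sqrt n(\zeta+\kappa)}{\sqrt{k\zeta}},\quad y=\frac{\sqrt n(\zeta-1)}{\sqrt{k\zeta}},\quad 2L=uy-n\log\zeta,\quad \gamma\ell y\le n,\quad y'=1+\frac{\gamma^2b}{1-b}. \tag{A.2}$$
With $I(\psi)=\sinh\psi\cosh\psi-\psi$, we also have
$$L=nI(\psi)-\mu\sigma,\qquad -\mu\sigma\le L/2. \tag{A.3}$$
The inequality holds because $-\mu\sigma/n=\cosh^2\psi\tanh\sigma-\sigma$ increases in $\sigma$ up to $\sigma=\psi$, where it equals $I(\psi)$, and then decreases.

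The function $L$ is increasing, convex, and unbounded, with $L(u_\infty)=n(\tanh\sigma-\sigma)<0$. It therefore has a unique zero $u_0$. By equation A.2, this proves the existence and uniqueness of $\zeta_k$ and gives
$$u_0=a_k\sqrt n,\qquad y_0:=y(u_0)=c_k\sqrt n .$$

**Lemma 1.** *Let $x>2\sqrt n$ and $h(x)=(n/b)^{n/2}e^{nb/2}$.*

*(1) For $1\le j\le n$, we have $D_j/D_{j-1}\ge H_j/H_{j-1}\ge n/\ell$ and $D_j'/D_j\le H_j'/H_j\le\ell$.*

*(2) $\{E\det(x-G_n)^2\}^{1/2}\le H_n/(1-b)\le D_n/(1-b)$.*

*(3) $h\le D_n\le h\,(2-b)/\{2(1-b)^{3/2}\}$.*

**Proof of Lemma 1.** (1) The derivative of $\det(x-G_j)$ is the sum of its principal minors of order $j-1$, so $D_j'\le jD_{j-1}$. Let $A$ be the leading block of order $j-1$ of $x-G_j$, and let $(w^T,a)$ be the last row. Then
$$\det{}_+(x-G_j)=\det{}_+(A)\,(a-w^TA^{-1}w)_+ .$$
Dropping the last positive part and taking expectations gives $D_j\ge xD_{j-1}-D_{j-1}'$. Both relations are equalities for $H_j$. The claims follow together by induction, starting from $D_0'=H_0'=0$ and using $x-\ell=n/\ell$.

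(2) We first derive a known second-moment formula (compare Kösters, 2008). For symmetric $B$, diagonalizing $B$ shows that
$$E\det(x+B-G_n)=\sum_je_j(B)H_{n-j}(x),$$
where $e_j$ is the sum of the principal minors of order $j$. By the Hermite expansion, $E\det(x-G_n)^2$ is the sum of the squared coefficients of this polynomial in $B$, with the monomial $\prod_{i\le i'}B_{ii'}^{\nu_{ii'}}$ weighted by $\prod_{i\le i'}\nu_{ii'}!\,\mathrm{Var}\{(G_n)_{ii'}\}^{\nu_{ii'}}$.

Distinct minors share no monomial. Within a minor of order $j$, monomials correspond to permutations up to reversal of cycles. A cycle of length one or two contributes a factor 2. A longer cycle has two orientations and contributes a factor 4. The total is $\sum_\pi2^{\#\text{cycles}(\pi)}=(j+1)!$. By part 1,
$$E\det(x-G_n)^2=\sum_{j=0}^n\binom nj(j+1)!\,H_{n-j}^2\le H_n^2\sum_{j\ge0}(j+1)b^j=\frac{H_n^2}{(1-b)^2}.$$
Part 1 also gives $H_n\le D_n$.

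(3) We have $h'/h=\ell$, and $h$, $D_n$, and $H_n$ are all asymptotic to $x^n$ as $x\to\infty$. By part 1, $D_n/h$ decreases to 1, which gives the lower bound.

For $\tilde h=h/\sqrt{1-b}$, differentiation gives $\tilde h'/\tilde h=\ell+\beta$, where $\beta=\ell'/(x-2\ell)=-\ell/(x^2-4n)$ is increasing. Hence
$$\tilde h''-x\tilde h'+n\tilde h=(\beta'+\beta^2)\tilde h\ge0 .$$
Since $H_n''-xH_n'+nH_n=0$, the function $e^{-x^2/2}(\tilde h'H_n-\tilde hH_n')$ increases to 0. Thus $\tilde h/H_n$ decreases to 1, and $H_n\le\tilde h$. Finally, apply part 2 to $D_n\le\frac12\{H_n+E|\det(x-G_n)|\}$. ∎

Define
$$\lambda_j(u)=|\mathbb S^j|\Big(\frac{\kappa}{2\pi}\Big)^{j/2}\varphi(u)D_j(\gamma u),\qquad\lambda=\lambda_n,\qquad\Lambda(u)=\int_u^\infty\lambda,\qquad\bar\Lambda=\frac\lambda y .$$
Stirling's formula gives $|\mathbb S^n|=\sqrt2\,(2\pi e/n)^{n/2}e^{\vartheta/(12n)}$ with $0<\vartheta<1$. For $u>u_\infty$, lemma 1 therefore yields
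$$\lambda(u)=\frac{R\,e^{-L(u)}}{\sqrt\pi},\qquad1\le R\le\bar R(b):=\frac{e^{1/12}(2-b)}{2(1-b)^{3/2}}, \tag{A.4}$$
where $\bar R$ is increasing. It also gives $\lambda_j'/\lambda_j\le-y$ for $j\le n$. Using $|\mathbb S^{n-1}|/|\mathbb S^n|\le\sqrt{n/(2\pi)}$ and $\gamma\ell y\le n$, we obtain
$$\Lambda\le\bar\Lambda,\qquad\lambda_{n-1}\le\lambda\sqrt{b/\kappa}\le\bar\Lambda\sqrt{n/k},\qquad\int_u^\infty\lambda_{n-1}\le\frac{\bar\Lambda}{\sqrt\kappa}. \tag{A.5}$$

Fix a pole $\alpha_0\in\mathbb S^n$. Write points of its hemisphere as $\alpha=r\alpha_0+sv$, where $r=\cos\theta$, $s=\sin\theta$, $0\le\theta\le\pi/2$, and $v$ is a unit vector orthogonal to $\alpha_0$. The binomial expansion of the covariance gives
$$X(\alpha)=r^kX_0+\sqrt k\,r^{k-1}sX_1(v)+Y(\alpha),\qquad Y(\alpha)=\sum_{j=2}^k\binom kj^{1/2}r^{k-j}s^jX_j(v), \tag{A.6}$$
where the $X_j$ are independent with covariances $(v^Tv')^j$. In particular, $X_2(v)=v^TGv/\sqrt2$ for an $n\times n$ GOE matrix $G$.

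Conditional on $\alpha_0$ being a critical point with value $u$, the field is $W_u=ur^k+Y$. Let $A_\pm$ be the event that $\pm W_u>u$ somewhere on the hemisphere, and put
$$q(u)=\frac{E[\det_+(x-G)\,1\{\max|W_u|\le u\}]}{D_n(x)},\qquad x=\gamma u .$$

**Lemma 2.** *The variable $T$ has the right-continuous density $\lambda q$ on $(0,\infty)$. For $u>u_\infty$,*
$$1-q(u)\le P(A_+)+\frac{P(A_-)^{1/2}}{1-b}. \tag{A.7}$$

**Proof of Lemma 2.** As a function of the coefficients of $X$, $T$ is the support function of $\{\pm\alpha^{\otimes k}\}$. It is differentiable almost everywhere, so $|X|$ almost surely has exactly one antipodal pair of maximizers. By the symmetry $X\mapsto-X$,
$$P(T\in B)=E\,\#\{\alpha:X(\alpha)=T\in B\}.$$
At $\alpha_0$, the spherical gradient is $N(0,kI_n)$ and the spherical Hessian is $-\sqrt{k\kappa}(\gamma X_0-G)$. The Kac-Rice formula gives the density. It is right-continuous because $|W_u|\le u$ is equivalent to $-u(1+r^k)\le Y\le u(1-r^k)$.

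Given the $X_j$ with $j\ge3$, the indicator of $A_+$ is nondecreasing in $G$ for the semidefinite order, whereas $\det_+(x-G)$ is nonincreasing. Such functions have nonpositive covariance, by the argument of Pitt (1982). Indeed, for smooth functions and an independent copy $\tilde G$,
$$\mathrm{Cov}\{f_1(G),f_2(G)\}=2\int_0^1E\,\mathrm{tr}\big\{\nabla f_1(G)\,\nabla f_2(tG+\sqrt{1-t^2}\,\tilde G)\big\}\,dt,$$
and the two gradients are semidefinite with opposite signs. Ornstein-Uhlenbeck smoothing preserves monotonicity and extends the conclusion to our functions.

Thus $A_+$ contributes at most $P(A_+)$ to $1-q$. For $A_-$, use the Cauchy-Schwarz inequality and lemma 1(2). ∎

Let $S=1+r^2+\dots+r^{2k-4}$, so that $1+r^2\le S\le\min(\kappa,s^{-2})$.

**Lemma 3.** *For $0<r<1$,*
$$\frac{r^k(1-r^{k-2})}{s^2(S+\kappa r^{k-2})}\le\frac{\kappa-1}{4\kappa}\,\frac{\log S}{\log\kappa}.$$

**Proof of Lemma 3.** Put $t_1=-\log r$, $t_2=\kappa t_1$, and $f(t)=\sinh(t)/t$. Let $\langle\cdot\rangle$ denote the uniform average on $[t_1,t_2]$. After division by $(\kappa-1)/(4\kappa)$, the left side is the first term in
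$$\frac{2\langle e^{-t}\rangle}{f(t_1)+f(t_2)}\le\langle e^{-t}\rangle\Big\langle\frac1f\Big\rangle\le\Big\langle\frac{e^{-t}}f\Big\rangle\le\frac1{\log\kappa}\int_{t_1}^{t_2}\frac{e^{-t}}{f(t)}\frac{dt}t=\frac{\log S}{\log\kappa}.$$
The first inequality uses the convexity of $f$ and Jensen's inequality. The other two are Chebyshev's integral inequality for decreasing functions. ∎

Define
$$K(\mu)=\sqrt{\frac n{2\pi}}\int_0^{\pi/2}S^{(1-\mu)/2}\,d\theta .$$

**Lemma 4.** *For $u>u_\infty$,*
$$P(A_+)\le\bar\Lambda(u)\Big\{\frac1{\sqrt\kappa}+K(\mu)+\frac{e^{-\mu\sigma}}{\sqrt8\sinh\psi}\Big\},\qquad P(A_-)\le\bar\Lambda(u)\Big\{\frac1{\sqrt\kappa}+K(n)\Big\}.$$
*For $0<\delta<1$, the events $A_\pm\cap\{\max_{0\le r\le\delta}|W_u|<u\}$ satisfy the same bounds with $1/\sqrt\kappa$ deleted and the integral in $K$ restricted to $r>\delta$.*

**Proof of Lemma 4.** Fix a sign. Put $U=\pm W_u$, $\tau=\pm r^{k-2}$, and $M(\theta)=\max_vU(\theta,v)$.

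*The equator and the pole.* On the equator, $U=\pm X_k$. Counting its local maxima and using equation A.5 gives
$$P(M(\pi/2)\ge u)\le\int_u^\infty\lambda_{n-1}\le\bar\Lambda/\sqrt\kappa .$$
Near the pole,
$$W_u=u-\tfrac12\sqrt{k\kappa}\,(x-v^TGv)\theta^2+O(\theta^3).$$
Hence $M(\theta)<u$ for all small $\theta>0$, unless the sign is plus and $\lambda_{\max}(G)\ge x$. The Kac-Rice formula for $v^TGv$, which has two local maxima, gives
$$P(\lambda_{\max}(G)\ge x)=\frac{|\mathbb S^{n-1}|}{2(2\pi)^{(n-1)/2}}\int_x^\infty D_{n-1}(t)\frac{e^{-t^2/4}}{\sqrt{4\pi}}\,dt\le\frac{\lambda_{n-1}(u)\sqrt\kappa\,e^{-\mu\sigma}}{\sqrt{8n}\sinh\psi}.$$
Here we used equation A.1 and the fact that the logarithmic derivative of the integrand is at most $\ell-x/2=-\sqrt n\sinh\psi$. By equation A.5, this is bounded by the last term claimed for $P(A_+)$.

*Record points.* Fix $\theta_1\in[0,\pi/2]$, to be chosen below. Suppose that $A_\pm$ occurs but neither exceptional event above does. If $M$ exceeds $u$ at an angle not larger than $\theta_1$, take the smallest positive $\theta$ with $M(\theta)=u$. Otherwise take the largest such $\theta$. At a maximizing $v$,
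$$U=u,\qquad\nabla_vU=0,\qquad\nabla_v^2U\preceq0,\qquad(\theta_1-\theta)\,\partial_\theta U\ge0 .$$
Call any point with these properties a record point. It remains to bound their expected number. On the event in the last assertion of the lemma, the equatorial exception is impossible and every record point has $r>\delta$.

Group the monomials of $Y$ by their degree in the coordinates orthogonal to $\alpha_0$ and $v$. The groups are independent. Degree zero determines $(U,\partial_\theta U)$. Degree one gives $\nabla_vU\sim N(0,ks^4S\,I_{n-1})$. Degree two gives the transverse Euclidean Hessian $\sqrt{k\kappa}\,G_{n-1}$. Since $v=s\alpha+r\partial_\theta\alpha$, Euler's identity yields
$$-\nabla_v^2U=s^2\big\{kU+(r/s)\partial_\theta U-\sqrt{k\kappa}\,G_{n-1}\big\}.$$
At a zero of $(U-u,\nabla_vU)$, the absolute Jacobian is $|\partial_\theta U|\,|\det\nabla_v^2U|$. The expected number of record points per unit of $\theta$ is therefore
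$$|\mathbb S^{n-1}|\Big(\frac\kappa{2\pi S}\Big)^{(n-1)/2}\int_{(\theta_1-\theta)t\ge0}|t|\,D_{n-1}\Big(x+\frac{rt}{s\sqrt{k\kappa}}\Big)\,p_\theta(u,t)\,dt, \tag{A.8}$$
where $p_\theta$ is the density of $(U,\partial_\theta U)$. These formulas include $n=1$, with $|\mathbb S^0|=2$.

*The density $p_\theta$.* On the great circle through $\alpha_0$ and $v$, consider the value and derivative of $X$ at angle 0 and of $\pm X$ at angle $\theta$. Put $\rho(\theta)=\pm\cos^k\theta$. Pair the sum of the values with the difference of the derivatives, and the difference of the values with the sum of the derivatives. After division by $\sqrt2$, these pairs are independent with covariance matrices
$$\begin{pmatrix}1+\rho&\rho'\\ \rho'&k+\rho''\end{pmatrix},\qquad\begin{pmatrix}1-\rho&-\rho'\\ -\rho'&k-\rho''\end{pmatrix}.$$
Their determinants are $ks^2(S+\kappa\tau)$ and $ks^2(S-\kappa\tau)$. Both are positive by the arithmetic-geometric mean inequality. Conditioning on the value $u$ and derivative 0 at the pole gives
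$$p_\theta(u,t)=\frac1{2\pi\sqrt\Delta}\exp\Big\{-\frac{u^2}2+u^2g-\frac{r\tau ut}{s(S+\kappa\tau)}-\frac{Vt^2}{2\Delta}\Big\},$$
where
$$g=\frac{r^2\tau(1-\tau)}{s^2(S+\kappa\tau)},\qquad\Delta=ks^4(S^2-\kappa^2\tau^2),\qquad V=\mathrm{Var}\,U=s^2(S-\kappa r^{2k-2}).$$
Moreover,
$$kV^2-\Delta=k\kappa s^4\tau^2\{\kappa(1+r^{2k})-2r^2S\}\ge0,$$
as follows by summing $r^{2j}+r^{2(k-j)}\le1+r^{2k}$ over $1\le j\le\kappa$.

*The choice of $\theta_1$.* Put $\ell_*=D_{n-1}'(x)/D_{n-1}(x)\ge0$. Log-concavity gives $D_{n-1}(x+t)\le D_{n-1}(x)e^{\ell_*t}$ for every real $t$. After this bound is inserted in equation A.8, the coefficient of $t$ in the exponent is
$$\frac rs\Big\{\frac{\ell_*}{\sqrt{k\kappa}}-\frac{u\tau}{S+\kappa\tau}\Big\}.$$
For the minus sign, this is nonnegative, and we take $\theta_1=0$. For the plus sign, $S/\tau=\sum_{j=0}^{k-2}\cosh\{(2j-k+2)\log r\}$ increases with $\theta$, and so does the expression in braces. Choose $\theta_1$ so that this expression is nonpositive before $\theta_1$ and nonnegative after it.

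In both cases, the linear term is nonpositive on the domain of integration and can be dropped. Since $\int_0^\infty te^{-Vt^2/(2\Delta)}dt=\Delta/V\le\sqrt{k\Delta}$, expression A.8 is at most
$$\lambda_{n-1}(u)\sqrt{k/(2\pi)}\;S^{-(n-1)/2}e^{u^2g}.$$
For the minus sign, $g\le0$. For the plus sign, lemma 3 and equation A.1 give $e^{u^2g}\le S^{(n-\mu)/2}$. Integrating over $\theta$ and using equation A.5 completes the proof. ∎

**Proof of Theorem 1.** *Step 1: A preliminary level.* Put $u_1=u_0-y_0/100$. We claim that $u_1>u_\infty$ and $b\le3/4$ for $u\ge u_1$. It suffices to show $\gamma u_1/\sqrt n>2.021$.

For $k=3$, this ratio is $2.0217\ldots$. For $k=4$ and $b=0.6$, equation A.3 gives $L/n<-0.004$. The monotonicity in $\sigma$ noted there extends this inequality to all $k\ge4$. Hence $b(u_0)<0.6$ and $\gamma a_k>2.06$ for these $k$. Since $c_k<a_k$, the claim follows.

*Step 2: The upper bound.* Put $u_2=m_k(p)+1.5/y_0$. Since $(\log t-1.5)/t^2\le e^{-4}/2<0.01$ for all $t>0$, we have $u_2\ge u_1$. Convexity gives $L(u)\ge y_0(u-u_0)$, and $\bar R(3/4)<5.44$. By lemma 2 and equation A.4,
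$$E[T]\le u_2+\int_{u_2}^\infty(u-u_2)\lambda(u)\,du\le u_2+\frac{5.44\,e^{-1.5}}{\sqrt\pi\,y_0}\le m_k(p)+\frac{2.2}{y_0}.$$

*Step 3: The level for the lower bound.* Put
$$\epsilon=1-\Phi(4)=3.1671\ldots\times10^{-5},\qquad t_0=-\log(\sqrt\pi\,\epsilon)=9.7877\ldots.$$
Since $-L(u_1)\ge y(u_1)^2/100$, equation A.4 gives $\bar\Lambda(u_1)>0.1$. The function $\bar\Lambda$ is continuous and decreases to zero, so $\bar\Lambda(u_*)=\epsilon$ for some $u_*>u_1$. Put $y_*=y(u_*)$. At this level,
$$L=t_0+\log R-\log y_*. \tag{A.9}$$

*Step 4: The inequality $q(u_*)\ge0.86$.* All quantities in this step are evaluated at $u_*$. We first record that
$$K(t)\le1.14\sqrt{n/t}\quad(t\ge1),\qquad K(t)\le\frac{\sqrt{\pi n/8}}t\quad(0<t<1). \tag{A.10}$$
To see this, let $J$ be the integral in $K(t)$. For $t\ge1$, the inequalities $S\ge2^{r^2}$ and $r\ge1-2\theta/\pi$ give $J^2\le\pi^2/4$ and $(t-1)J^2\le\pi^3/(8\log2)$. Adding these proves the first bound. The second follows from $S\le(2\theta/\pi)^{-2}$.

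In particular, lemma 4 gives $P(A_-)\le2\epsilon$.

Suppose first that $\mu\ge n/1000$. Then $K(\mu)\le627$, and $b\le3/4$ gives $\sqrt8\sinh\psi>0.4$. Thus $P(A_+)\le631\epsilon$, and equation A.7 gives
$$1-q\le631\epsilon+4\sqrt{2\epsilon}<0.06 .$$

Suppose next that $\mu<n/1000$. By equations A.1 and A.3,
$$\cosh^2\psi>0.999\,\sigma\coth\sigma,\qquad L/n>I(\psi)-\sigma/1000 .$$
The functions $\sigma\coth\sigma$, $I(\psi)$, and $I(\psi)/\cosh^2\psi$ are increasing, and $\sigma\ge\frac12\log2$. Evaluation at the endpoints gives the following lower bounds.

| Range | $\cosh^2\psi$ | $I(\psi)$ | $L/n$ |
|---|---|---|---|
| $\sigma\le1$ | $1.0386$ | $0.0049$ | $0.0039$ |
| $1<\sigma\le5$ | $1.31$ | $0.105$ | $0.1$ |
| $\sigma>5$ | $4.995$ | $0.605\cosh^2\psi$ | $0.6\,\sigma$ |

In every row $L>0$, so $y_*>y_0>0.62\sqrt n$. Also $b<0.677$, $R<3.92$, and $1/(\sqrt8\sinh\psi)<1.8$. Equation A.9 now gives
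$$L<11.64-\tfrac12\log n,\qquad\epsilon\,e^{L/2}<0.0107\,n^{-1/4}.$$
The first row implies $n<2985$, and the second implies $n\le116$. The third implies $n\sigma<19.4$ and hence $n\le3$. In each case,
$$n^{1/4}(1.81+\sigma)<22.4 .$$
From $S^{1/2}\le\min(\sqrt\kappa,1/s)$, we get
$$\int_0^{\pi/2}S^{1/2}d\theta\le\sqrt\kappa\arcsin(\kappa^{-1/2})+\log(2\sqrt\kappa)<1.81+\sigma .$$
Equation A.3 gives $S^{-\mu/2}\le\max(1,e^{-\mu\sigma})\le e^{L/2}$. By lemma 4,
$$P(A_+)\le\epsilon+0.0107\,\big(22.4/\sqrt{2\pi}+1.8\big)<0.115 .$$
Since $\sqrt{2\epsilon}/(1-0.677)<0.025$, equation A.7 gives $1-q<0.14$.

*Step 5: From the density to the mean.* Put $z=\Phi^{-1}(F(u_*))$ and $f_*=\lambda(u_*)q(u_*)$. Then $z\ge4$, because $1-F\le\Lambda\le\bar\Lambda$, and $f_*\ge0.86\,\epsilon y_*$. The concave function $\Phi^{-1}\circ F$ lies below its right tangent at $u_*$, so
$$F(u)\le\Phi\Big(z+\frac{(u-u_*)f_*}{\varphi(z)}\Big)\qquad\text{for all real }u. \tag{A.11}$$
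Thus $T$ stochastically dominates a normal variable with mean $m_*=u_*-z\varphi(z)/f_*$ and standard deviation $\varphi(z)/f_*$. Since $z\varphi(z)\le4\varphi(4)<16.91\,\epsilon$, we have $m_*\ge u_*-19.67/y_*$, and the standard deviation is at most $5/y_*$.

Convexity of $L$ and equation A.9 give $u_*\ge u_0+(t_0-\log y_*)/y_*$. Consequently,
$$m_*\ge u_0-\frac{\log y_*+9.9}{y_*}.$$
If $u_*\ge u_0$, we may replace $y_*$ by $y_0$, because $(\log t+9.9)/t$ decreases for $t\ge0.62$.

If $u_*<u_0$, then $y_*>e^{t_0}$ and $u_0-u_*\le(\log y_*-t_0)/y_*<10^{-4}$. Equation A.2 gives $y'\le5.5$ on $[u_1,\infty)$, so $0<y_0-y_*<10^{-3}$. It follows that $y_0(\log y_*+9.9)/y_*\le\log y_0+10$.

In both cases, $E[T]\ge m_*\ge m_k(p)-10/y_0$. ∎

**Proof of Theorem 2.** Constants $C,c>0$ may now depend on $k$, and $n$ is large. Put $u_\pm=u_0\pm k(\log n)/y_0$. Uniformly for $u\in[u_-,u_+]$, equations A.2 to A.4 give
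$$b=\frac\kappa{\zeta_k}+O\Big(\frac{\log n}n\Big),\quad L(u)=y_0(u-u_0)+O\Big(\frac{\log^2n}n\Big),\quad\mu\ge cn,\quad\lambda(u)\le Cn^k . \tag{A.12}$$
We call an event negligible if its probability is $O(n^{-k})$, uniformly on this interval.

*Step 1: Coupling the Hessians.* Let $P_u$ be the GOE law tilted by $\det_+(x-G)/D_n(x)$. We construct $G^*$ such that $\|G^*-G\|_{\rm op}\le Cn^{-1/2}$ and the law of $G^*$ is within $Ce^{-cn}$ of $P_u$ in total variation.

Put $x_1=(x+2\sqrt n)/2$. Let $\omega(t)=\log(x-t)$ for $t\le x_1$, continued by its tangent line for $t>x_1$. Then $\omega$ is concave, $\omega'$ is Lipschitz, and $|\omega'|\le Cn^{-1/2}$. On symmetric matrices with the trace inner product, run
$$dZ_t=-\tfrac12Z_t\,dt+\sqrt2\,dB_t,\qquad dZ_t^*=\{-\tfrac12Z_t^*+\omega'(Z_t^*)\}\,dt+\sqrt2\,dB_t$$
from the same point with the same Brownian motion. Their difference is $\int_0^te^{-(t-t')/2}\omega'(Z^*_{t'})\,dt'$, which has operator norm at most $2\sup|\omega'|$.

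Both potentials are strongly convex. The two processes therefore converge in law to the GOE and to its tilt by $\exp\{\mathrm{tr}\,\omega(G)\}$. Take $(G,G^*)$ to be a subsequential joint limit.

The law of $G^*$ and $P_u$ agree conditionally on $\{\lambda_{\max}\le x_1\}$. The complement has probability at most $Ce^{-cn}$ under both laws. For $G^*$ this follows from the coupling and the GOE tail bound. For $P_u$ it follows from that bound and lemma 1(2). This proves the assertion.

Take $(G,G^*)$ independent of the $X_j$ with $j\ne2$, and let $W^*$ be $W_u$ with $G^*$ in place of $G$. Then
$$q(u)=P(\max|W^*|\le u)+O(e^{-cn}).$$

*Step 2: Comparing the maxima.* Let $\delta=C_0\sqrt{(\log n)/n}$, with $C_0$ large. By the last assertion of lemma 4 and equation A.12,
$$P\Big(\max|W_u|>u,\ \max_{0\le r\le\delta}|W_u|<u\Big)\le Cn^{k}\big\{(1+\delta^2)^{(1-\mu)/2}+e^{-\mu\sigma}\big\}=O(n^{-2k}).$$
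By the Cauchy-Schwarz inequality, lemma 1(2), and step 1, the corresponding event for $W^*$ is negligible.

Equation A.6 gives
$$X-W^*=r^k(X_0-u)+\sqrt k\,r^{k-1}sX_1(v)+\tfrac12\sqrt{k\kappa}\,r^{k-2}s^2\,v^T(G-G^*)v .$$
Hence $|X-W^*|\le C\eta_p$ at any point where
$$r\le\delta,\qquad|X_0|+|sX_1(v)|\le C\sqrt{\log n}. \tag{A.13}$$
We verify these conditions, outside a negligible event, at two points.

The first point is a measurably chosen maximizer of $|W^*|$ on $0\le r\le\delta$. It is independent of $(X_0,X_1)$, so the gaussian tail bound suffices.

The second point is the maximizer $\hat\alpha$ of $|X|$. By rotational invariance, we may regard the pole $\alpha_0$ as uniform and independent of $X$. The sign of $\hat\alpha$ is immaterial, and the event $|\alpha_0^T\hat\alpha|>\delta$ is negligible. With $\nabla X$ denoting the Euclidean gradient,
$$\sqrt k\,sX_1(v)=\nabla X(\alpha_0)^T\hat\alpha-krX_0 .$$
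By polarization, $\alpha_0\mapsto\nabla X(\alpha_0)^T\hat\alpha$ is $CT$-Lipschitz. Also $T\le u_+\le C\sqrt n$ outside a negligible event. Concentration on the sphere therefore places this function within $C\sqrt{\log n}$ of its average $\bar g^T\hat\alpha$, where $\bar g$ is the spherical average of $\nabla X$. The vector $\bar g$ is centered gaussian. For independent uniform $\alpha,\alpha'$,
$$E\|\bar g\|^2=k(p+k-1)\,E[(\alpha^T\alpha')^{k-1}]\le k(p+k-1)/p\le k^2 .$$
Thus $\|\bar g\|\le C\sqrt{\log n}$ outside a negligible event, and equation A.13 holds at $\hat\alpha$.

Outside negligible events, the first point shows that $\max|W^*|>u$ implies $T\ge u-C\eta_p$. The second shows that $T>u+C\eta_p$ implies $\max|W^*|>u$. Therefore
$$F(u-C\eta_p)-Cn^{-k}\le q(u)\le F(u+C\eta_p)+Cn^{-k},$$
and integration gives
$$\int_{u_-}^{u_+}|q-F|\,du=O(\eta_p). \tag{A.14}$$

*Step 3: Solving for $F$.* By lemma 2, $(Fe^\Lambda)'=\lambda e^\Lambda(q-F)$ almost everywhere. Since $Fe^\Lambda\to1$ at infinity,
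$$e^{-\Lambda(t)}-F(t)=\int_t^\infty\lambda(u)e^{\Lambda(u)-\Lambda(t)}\{q(u)-F(u)\}\,du .$$
As $\lambda$ decreases above $u_\infty$, we have $\Lambda(t)-\Lambda(u)\ge\lambda(u)(u-t)$ for $u\ge t\ge u_-$. Fubini's theorem gives
$$\int_{u_-}^\infty|F-e^{-\Lambda}|\,dt\le\int_{u_-}^{u_+}|q-F|\,du+\int_{u_+}^\infty(u-u_-)\lambda(u)\,du=O(\eta_p),$$
by equation A.14 and the bounds $\lambda(u_+)=O(n^{-k})$ and $\lambda'/\lambda\le-y_0$ above $u_+$.

Expanding $H_n$ in monomials and applying the duplication formula for the gamma function shows that
$$Q(u)=|\mathbb S^n|\Big(\frac\kappa{2\pi}\Big)^{n/2}\int_u^\infty\varphi(t)H_n(\gamma t)\,dt .$$
For $u\ge u_-$, lemma 1(2) and the GOE tail bound give $|D_n-H_n|\le Ce^{-cn}H_n$. Hence $Q=\{1+O(e^{-cn})\}\Lambda$ there, and we may replace $\Lambda$ by $Q$ in the preceding estimate.

Below $u_-$, equation A.11 and the bounds following it give $F\le e^{-c\log^2n}$. On $(u_\infty,u_-]$, $Q$ is decreasing and $Q(u_-)\ge cn^{k-1/2}$. The range $[0,u_-]$ thus contributes $O(n^{-k})$. This proves equation 2.2 and the integral formula for the mean.

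*Step 4: The Gumbel approximation.* The Plancherel-Rotach formula (Szegő, 1975, theorem 8.22.9) gives
$$H_n(x)=h(x)(1-b)^{-1/2}\{1+O(1/n)\},$$
uniformly for $b$ in compact subsets of $(0,1)$. With equation A.12, this yields
$$\lambda(u)=\{1+O(n^{-1}\log^2n)\}\,e^{d_k-y_0(u-u_0)}\qquad\text{on }[u_-,u_+].$$
Put $t=y_0\{u-m_k(p)\}-d_k$. On the same interval, integration gives
$$\Lambda(u)=\{1+O(n^{-1}\log^2n)\}\,e^{-t}+O(n^{-k}).$$
Hence
$$|e^{-\Lambda(u)}-\exp(-e^{-t})|\le Cn^{-1}(\log^2n)\,e^{-t}\exp(-e^{-t}/2)+Cn^{-k}.$$
The integral of this bound over the corresponding range of $t$ is $O(n^{-1}\log^2n)$. The tails of both distributions outside that range contribute less. Together with step 3 and $y_0=O(\sqrt p)$, this proves the stated $L^1$ bound. The Gumbel law has mean $\gamma_{\rm E}$, so equation 2.3 follows. ∎

## Appendix B: Table of Bounds

The bounds of theorem 1 are rounded outward. The last column is from Table 3 of Koch and Naito (2007), which ends at $p=50$.

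| $k$ | $p$ | Lower bound | $m_k(p)$ | Upper bound | Koch-Naito upper bound |
|---|---|---|---|---|---|
| 3 | 20 | 3.18 | 6.85 | 7.67 | 29.66 |
| 3 | 50 | 8.97 | 11.26 | 11.77 | 112.38 |
| 3 | 1000 | 51.71 | 52.22 | 52.34 | |
| 4 | 20 | 4.95 | 7.47 | 8.03 | 72.89 |
| 4 | 50 | 10.69 | 12.27 | 12.62 | 419.16 |
| 4 | 1000 | 56.24 | 56.59 | 56.67 | |
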